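\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\RD}{\mathsf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dmax}{D_{\max}}

\title{Bounds on Unassisted Quantum Rate-Distortion from Posterior Reference Maps,
and the Low-Rate Law of the Isotropic Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lossy compression of a finite-dimensional memoryless quantum source under the standard per-letter distortion criterion, without shared entanglement or free classical communication. Atif, Sohail and Pradhan used a backward channel, the posterior reference map, to replace this problem by a more tractable one. We show that the same object yields converses for the original problem. Posterior maps with positive partial transpose (PPT) give a single-letter lower bound on the rate for every source and distortion observable. The underlying entropy inequality also shows that the regularized entanglement of purification is at least the mutual information minus the relative entropy of entanglement, and hence at least the full mutual information for PPT states. For the maximally mixed $d$-level source with the entanglement fidelity criterion, the bound exceeds both the entanglement-assisted and the classically assisted rate at every distortion $0<D<1-d^{-2}$. For $d=2$ we locate the rate-distortion function within $0.07$ qubit. For this source and each fixed $d$, we also determine the first two terms at low rate: as $x=1-d^{-2}-D$ decreases to zero, the optimal rate is
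$\frac{d^4x^2}{2(d-1)}\big(1-\frac{d+o(1)}{\ln(1/x)}\big)$ nats. The leading term is attained by a classical code, and the second measures the gain from sending qubits. The exact value at a fixed intermediate distortion remains open.
\end{abstract}

\section{Introduction}

The lossless compression rate of a quantum source is its von Neumann entropy \cite{schumacher}. Barnum \cite{barnum} asked how far the rate can be lowered when each reconstructed letter may have an entanglement fidelity below one. Datta, Hsieh and Wilde \cite{dhw} expressed the answer through the regularized entanglement of purification of Terhal \emph{et al.} \cite{thld}. Their formula involves blocks of unbounded length, and has not been evaluated even for the maximally mixed, or \emph{isotropic}, qubit.

The explicit converses known for this source come from granting the parties an additional resource. With free entanglement, the optimal rate is half a minimal mutual information \cite{dhw}. With free classical communication, it is a regularized entanglement of formation \cite{wdhw}. The latter was studied for the isotropic qubit by Devetak and Berger \cite{db}, and was recently determined for isotropic sources of every dimension by Fang \cite{fang}. Wilde \emph{et al.} \cite{wdhw} combined the two assisted rates into a lower bound on the unassisted one. Each relaxation gives away a great deal. The first permits superdense coding, and the second charges nothing for a reconstruction that is unentangled with the reference.

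Classical converses have another origin. Shannon's lower bound \cite{shannon} selects a backward channel $W(x|\hat x)$ and uses
\begin{equation}\label{eq:slb}
H(X^n)-H(M)\le \sum_{i=1}^n \EE\big[-\ln W(X_i|\hat X_i)\big],
\end{equation}
where $M$ is the compressed message. Atif, Sohail and Pradhan \cite{asp} introduced a quantum backward channel, the \emph{posterior reference map}. They required the posterior map of a code to be close to a prescribed memoryless one, and proved that the optimal rate is then a single-letter coherent information; see \cite{apw} for a one-shot treatment. As they point out, their criterion gives no guarantee on per-letter distortion. This raises the question of whether posterior reference maps can say anything about Barnum's problem.

\noindent\textbf{Contributions of this work:}
We show that \eqref{eq:slb} has a quantum counterpart whenever the posterior reference map is PPT (Theorem~\ref{thm:ineq}). Only the test map has to be PPT. The encoder and decoder are arbitrary, and the reconstruction may be highly entangled with the reference. This gives a single-letter converse for all finite-dimensional sources and distortion observables (Theorem~\ref{thm:rd}). It also gives
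\[
E_P^\infty(R{:}A)\ \ge\ I(R;A)-E_R(R{:}A),
\]
where $E_P^\infty$ is the regularized entanglement of purification and $E_R$ is the relative entropy of entanglement (Corollary~\ref{cor:ep}). For PPT states this doubles the bound $I(R;A)/2$ of \cite{thld}. The difference $I-E_R$ was considered as a measure of classical correlation by Henderson and Vedral \cite{hv}. Other lower bounds on the entanglement of purification use the R\'enyi reflected entropy \cite{aflr}, or a minimization over extensions of unbounded dimension \cite{ls}. To our knowledge the inequality above is new.

We then turn to the isotropic source. The new converse is strictly stronger than both assisted rates at all intermediate distortions. Together with a code that sends both a classical and a quantum description, it determines the qubit rate-distortion function to within $0.07$ qubit (Theorem~\ref{thm:iso}). At low rates we prove that this code is optimal through the first order in which qubits are useful (Theorem~\ref{thm:low}). In that limit the unassisted rate is $2(d+1)$ times the entanglement-assisted rate. We do not obtain a closed formula for the whole curve.

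The proof of Theorem~\ref{thm:ineq} combines the reduction criterion \cite{hh} with complex interpolation, in the manner of \cite{wilde_rec,sbt}. Our code is built on the quantum-classical theorem of \cite{asp}. It is related to the scheme of \cite{db} and to the ensemble bound of Chen and Winter \cite{cw}. The low-rate converse has two main steps. We first measure a few output letters in order to decorrelate the others, an idea from \cite{rt,bh}. We then use a posterior map to extract a second copy of the reference from the system that the encoder discards. The analysis of that map adapts an argument of Barnum and Knill \cite{bk}.

Section~\ref{sec:prelim} collects notation and lemmas. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} gives examples. The proofs occupy Sections~\ref{sec:p12}--\ref{sec:p4}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries and Notations}\label{sec:prelim}

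All Hilbert spaces are finite-dimensional. Entropies and rates are in nats, unless stated to be in qubits. We write $S(\cdot\|\cdot)$ for relative entropy, $h_b$ for binary entropy, $\|\cdot\|$ for the operator norm or vector norm, and $\av{X}$ for the expectation of $X$ in the state under discussion. The canonical purification of $\rho$ is $\Psi_\rho$. In dimension $d$, we put $\pi=I/d$ and $\Phi=\Psi_\pi$. Standard entropy and fidelity inequalities are taken from \cite{wilde_book}.

As in \cite{asp}, the source is $B$ and the reconstruction is $A$. We shorten the reference $B_R$ of the source to $R$. A positive operator on $RA$ is PPT if its partial transpose is positive. Define
\[
E_R(\omega^{RA})=\inf_{\xi\ \text{a PPT state}}S(\omega\|\xi),\qquad
E_P(\omega^{RA})=\inf_{\omega^{RAE}}S(AE),
\]
where the second infimum is over extensions of $\omega^{RA}$. Their regularizations are $E_R^\infty$ and $E_P^\infty$. Restricting $\xi$ to separable states can only increase $E_R$, so our bounds also hold with that definition.

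\begin{definition}[Posterior observable]
Every full-rank state $\xi^{RA}$ has the form $(\mathcal N_W\otimes\mathrm{id}_A)(\Psi_{\xi^A})$ for a unique channel $\mathcal N_W:A_R\to R$, its posterior reference map \cite{asp}. This map is PPT exactly when $\xi$ is. The posterior observable of $\xi$ is
\[
H_\xi=I_R\otimes\ln\xi^A-\ln\xi^{RA}.
\]
\end{definition}
For a classical state, $H_\xi$ is the function $-\ln W(x|\hat x)$ in \eqref{eq:slb}.

\subsection{Useful Lemmas}

\begin{lemma}[Reduction criterion \cite{hh}]\label{lem:red}
If $X\ge0$ on $RQ$ is PPT, then $X\le(\Tr_QX)\otimes I_Q$.
\end{lemma}

\begin{lemma}[{Quantum-classical coding \cite[Theorem 2]{asp}}]\label{lem:qc}
Let $\{p_u,\varrho_u\}$ be a finite ensemble on $R$ with average $\Psi_\rho^R$ and Holevo information $\chi$. For every $\epsilon>0$ and all large $n$, there is a POVM on $B^n$ with at most $e^{n(\chi+\epsilon)}$ outcomes, labelled by words $u^n$, such that
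\[
\sum_{u^n}q(u^n)\,\big\|\hat\varrho_{u^n}-\varrho_{u_1}\otimes\cdots\otimes\varrho_{u_n}\big\|_1\le\epsilon .
\]
Here $q(u^n)$ is the outcome probability on $\Psi_\rho^{\otimes n}$, and $\hat\varrho_{u^n}$ is the conditional state of $R^n$.
\end{lemma}

The remaining lemmas are needed only for Theorem~\ref{thm:low}, and are proved in the Appendix. For a state $\sigma$ and a Hermitian operator $C$, put
\[
b_\sigma(C)=\int_0^1\Tr[\sigma^sC\sigma^{1-s}C]\,ds,\qquad
\kappa_\sigma(C)=\Tr[\sigma^{1/2}C\sigma^{1/2}C].
\]

\begin{lemma}\label{lem:var}
Let $\omega,\nu$ be states, let $G$ be Hermitian with $\Tr\nu G=0$, and let $\lambda>0$ satisfy $\lambda\|G\|\le1$. Then
\[
\lambda\Tr\omega G\le S(\omega\|\nu)+\tfrac12\lambda^2b_\nu(G)+\lambda^3\|G\|^3 .
\]
\end{lemma}

\begin{lemma}\label{lem:kms}
Let $\psi^{QQ'}$ purify $\sigma^Q$, and let $C$ be Hermitian on $Q$.
\begin{enumerate}
\item[(a)] For every $\Omega>0$, \ $b_\sigma(C)\le\frac2\Omega\av{C^2}+e^{\Omega/2}\kappa_\sigma(C)$.
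\item[(b)] There is a Hermitian $\tilde C$ on $Q'$ with $\|\tilde C\|\le\|C\|$ and $\av{C\otimes\tilde C}=\kappa_\sigma(C)$.
\item[(c)] For every Hermitian $Z$ on $Q'$, \ $|\av{C\otimes Z}|\le\|Z\psi\|\sqrt{\kappa_\sigma(C)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A second reference]\label{lem:mirror}
Let $\psi^{PQF}$ be pure, with $F$ restricted to the support of $\varphi=\psi^F$. For $X$ on $P$ define
\[
T(X)=\varphi^{-1/2}\,\Tr_P[(X\otimes I)\psi^{PF}]\,\varphi^{-1/2}.
\]
\begin{enumerate}
\item[(a)] The map $X\mapsto T(X^{\mathsf T})$ is the adjoint of a channel $\mathcal W:F\to\tilde P$, where $\tilde P\cong P$. Moreover $\av{T(X)}=\av X$, so that $\mathcal W(\varphi)=(\psi^P)^{\mathsf T}$.
\item[(b)] Suppose that $P=P_1P_2$ with $\dim P_1=d$, and let $\eta=\ln d-S(P_1|P_2Q)$. For every Hermitian $X$ acting on $P_1$,
\[
\|(X-T(X))\psi\|^2\le8\|X\|^2\eta .
\]
\end{enumerate}
\end{lemma}
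Up to transpositions, $\mathcal W$ is the posterior reference map of $\psi^{PF}$. It is a Petz map; compare \cite[Proposition 20]{apw}.

\section{Main Results}\label{sec:main}

\subsection{The Posterior Inequality}

\begin{theorem}[Posterior inequality]\label{thm:ineq}
For every finite-dimensional state $\omega^{RAE}$ and every full-rank PPT state $\xi^{RA}$,
\begin{equation}\label{eq:main}
S(R)_\omega-S(AE)_\omega\le\Tr[\omega^{RA}H_\xi].
\end{equation}
\end{theorem}

Define
\[
J(\omega^{RA})=S(R)_\omega-\inf_\xi\Tr[\omega^{RA}H_\xi],
\]
where the infimum is over full-rank PPT states.

\begin{corollary}\label{cor:ep}
Every finite-dimensional state $\omega^{RA}$ satisfies
\[
E_P^\infty(\omega)\ge J(\omega)\ge I(R;A)_\omega-E_R(\omega),
\qquad
E_P^\infty(\omega)\ge I(R;A)_\omega-E_R^\infty(\omega).
\]
In particular, $E_P^\infty(\omega)\ge I(R;A)_\omega$ if $\omega$ is PPT.
\end{corollary}
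\begin{proof}
Both statements are proved in Section~\ref{sec:p12}.
\end{proof}

\begin{remark}[Comparison with the posterior formulation]
The rate in \cite{asp} is governed by the coherent information of the posterior map, $I_c=S(R)-S(RA)$. In these terms Corollary~\ref{cor:ep} gives
\[
0\le S(A)-E_P^\infty\le E_R-I_c .
\]
Thus the saving over Schumacher compression of the reconstruction is at most the excess of $E_R$ over this coherent information.
\end{remark}

\subsection{Unassisted Lossy Source Coding}

\begin{definition}[Code and achievability]
Fix a source $\rho^B$ and a distortion observable $\Delta\ge0$ on $RA$. An $(n,\Theta)$ code consists of channels $B^n\to M$ and $M\to A^n$, with $\dim M=\Theta$. Let $\omega^{R^nA^n}$ be its output on $\Psi_\rho^{\otimes n}$, and let $\bar\omega=\frac1n\sum_i\omega^{R_iA_i}$. The distortion of the code is $\Tr\Delta\bar\omega$. A rate $r$ is achievable at distortion $D$ if, for every $\epsilon>0$ and all large $n$, some code has $\frac1n\ln\Theta\le r+\epsilon$ and distortion at most $D+\epsilon$. The infimum of these rates is $\RD(D)$.
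\end{definition}
The function $\RD$ is nonincreasing, and is convex by time sharing.

\begin{theorem}[Posterior lower bound]\label{thm:rd}
For every finite-dimensional source and distortion observable, every $(n,\Theta)$ code satisfies $\frac1n\ln\Theta\ge J(\bar\omega)$. Consequently, at every feasible $D$,
\[
\RD(D)\ge\min\big\{J(\omega):\ \omega^R=\Psi_\rho^R,\ \Tr\Delta\omega\le D\big\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:p12}.
\end{proof}

\subsection{The Isotropic Source}

In this subsection $d\ge2$, $\rho=\pi$ and $\Delta=I-\Phi$. The distortion is one minus the average entanglement fidelity, and rate zero attains $\Dmax=1-d^{-2}$. Put
\[
I_d(D)=2\ln d-h_b(D)-D\ln(d^2-1),\qquad
\underline{\RD}(D)=
\begin{cases}
\ln d-D\ln(d+1),&0\le D\le1-\frac1d,\\
I_d(D),&1-\frac1d\le D\le\Dmax .
\end{cases}
\]

\begin{theorem}[Isotropic source]\label{thm:iso}
For the isotropic source with the entanglement fidelity criterion, the following hold.
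\begin{enumerate}
\item[(a)] For all $\alpha,\beta\ge0$ with $\alpha+\beta\le1$,
\begin{equation}\label{eq:hybrid}
\RD\Big(1-\tfrac1d\big(\sqrt\alpha+\sqrt{(d-1)\beta}\big)^2\Big)
\le\ln d-h_b(\alpha)+h_b(\beta)-(1-\alpha-\beta)\ln(d-1).
\end{equation}
\item[(b)] $\RD(D)\ge\underline{\RD}(D)$ for $0\le D\le\Dmax$.
\item[(c)] On this interval, $\RD(D)-\underline{\RD}(D)\le D\ln(1+1/d)$. For $d=2$ the difference is less than $0.07$ qubit.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:p3}.
\end{proof}

\begin{remark}[Comparison with assisted compression]
The entanglement-assisted rate is the convex function $\frac12I_d(D)$ \cite{dhw,wdhw}. The classically assisted rate is also convex, and vanishes for $D\ge1-1/d$, where measuring and preparing suffices. Both equal $\ln d$ at $D=0$, and both are below $\underline{\RD}$ on $[1-1/d,\Dmax)$. Since $\underline{\RD}$ is linear on $[0,1-1/d]$, it strictly exceeds both throughout $(0,\Dmax)$.
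\end{remark}

\begin{theorem}[Low-rate law]\label{thm:low}
Fix $d\ge2$, and consider the isotropic source with the entanglement fidelity criterion. As $x\downarrow0$, with $\ell=\ln(1/x)$,
\[
\RD(\Dmax-x)=\frac{d^4x^2}{2(d-1)}\left[1-\frac d\ell+O\!\left(\frac{\ln\ell}{\ell^2}\right)\right].
\]
The implied constant depends only on $d$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:p4}.
\end{proof}

\begin{remark}[Classical and quantum contributions]
For $\beta=0$ the code in \eqref{eq:hybrid} sends only classical information, at rate $\frac{d^4x^2}{2(d-1)}(1+O(x))$. It therefore attains the leading term of Theorem~\ref{thm:low}, but not the second. The entanglement-assisted rate is asymptotic to $\frac{d^4x^2}{4(d^2-1)}$. Hence the ratio of unassisted to entanglement-assisted rates tends to $2(d+1)$, which is six for a qubit. In particular, the bound $\underline{\RD}$ is not tight at low rates.
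\end{remark}

\section{Illustrative Examples}\label{sec:ex}

\begin{example}[The isotropic qubit]
The following table gives rates in qubits. Lower bounds are rounded down and upper bounds are rounded up. The first two rows are the bounds of \cite{db,wdhw}.
\begin{center}
\begin{tabular}{l|ccccc}
$D$&0.1&0.25&0.4&0.5&0.6\\\hline
Entanglement-assisted rate&0.686&0.396&0.197&0.103&0.039\\
Classically assisted rate&0.721&0.354&0.081&0&0\\
Lower bound, Theorem~\ref{thm:iso}&0.841&0.603&0.366&0.207&0.078\\
Upper bound, \eqref{eq:qubit}&0.856&0.638&0.421&0.276&0.135
\end{tabular}
\end{center}
\end{example}

\begin{example}[Two cases of equality]
Let $\rho$ be arbitrary. If $\Delta=I-\Psi_\rho$ and $D=0$, the only feasible state is $\Psi_\rho$. It has $I=2S(\rho)$ and $E_R=S(\rho)$, so Theorem~\ref{thm:rd} gives Schumacher's rate. Suppose instead that $\Delta=\sum_u\Delta_u\otimes\ket u\bra u$. The decoder may then dephase its output without changing the distortion. This makes $\bar\omega$ PPT, and the theorem gives $\frac1n\ln\Theta\ge I(R;A)_{\bar\omega}$. Minimizing recovers the quantum-to-classical rate-distortion function of \cite{dhww}.
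\end{example}

\section{Proofs of Theorems \ref{thm:ineq} and \ref{thm:rd}}\label{sec:p12}

\subsection{Proof of Theorem \ref{thm:ineq}}

Let $\psi^{RAEF}$ purify $\omega$. Write $\varrho=\omega^R$, $\sigma=\omega^{AE}$ and $\tau=\xi^A$. Powers of $\varrho$ and $\sigma$ are taken on their supports. Consider
\[
f(z)=\bra\psi\,\xi^z\,\tau^{-z}\,\sigma^z\,\varrho^{-z}\,\ket\psi .
\]
This function is entire, is bounded on the strip $0\le\operatorname{Re}z\le\frac12$, and has $f(0)=1$. On $\operatorname{Re}z=0$ all four operators are contractions, so $|f(z)|\le1$.

Now let $\operatorname{Re}z=\frac12$. Define
\[
K=\tau^{-z}\sigma^z,\qquad X=K^\dagger(\xi\otimes I_E)K,\qquad \ket\phi=\varrho^{-z}\ket\psi .
\]
By Cauchy--Schwarz, $|f(z)|^2\le\bra\phi X\ket\phi$. The operator $K$ acts only on $AE$, so $X$ is PPT across $R{:}AE$. Lemma~\ref{lem:red} gives $X\le(\Tr_{AE}X)\otimes I$. The marginal of $\phi$ on $R$ is $\varrho^{-z}\varrho\,\varrho^{-\bar z}$, which is the support projector of $\varrho$. Therefore
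\[
|f(z)|^2\le\Tr X=\Tr[(\tau\otimes I_E)KK^\dagger]
=\Tr[\tau\,\tau^{-z}\sigma\,\tau^{-\bar z}]=\Tr\sigma=1 .
\]

By the three-lines theorem, $|f|\le1$ on the whole strip. Since $f(0)=1$, it follows that $\operatorname{Re}f'(0)\le0$. Differentiating gives
\[
f'(0)=\av{\ln\xi}-\av{\ln\tau}+\av{\ln\sigma}-\av{\ln\varrho}
=-\Tr[\omega H_\xi]-S(AE)+S(R),
\]
which proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:ep}}

The state $\xi^{\otimes n}$ is PPT, and its posterior observable is $\sum_iH_\xi^{R_iA_i}$. Theorem~\ref{thm:ineq}, applied to any extension of $\omega^{\otimes n}$, thus gives $E_P(\omega^{\otimes n})\ge nJ(\omega)$. Next,
\[
S(R)-\Tr[\omega H_\xi]=I(R;A)-S(\omega\|\xi)+S(\omega^A\|\xi^A)\ge I(R;A)-S(\omega\|\xi).
\]
Mixing a PPT state with weight $\epsilon$ of the maximally mixed state makes it full rank, and increases $S(\omega\|\xi)$ by at most $-\ln(1-\epsilon)$. Hence $J\ge I-E_R$. Finally, apply $E_P\ge I-E_R$ to $\omega^{\otimes n}$, divide by $n$, and let $n\to\infty$. \qed

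\subsection{Proof of Theorem \ref{thm:rd}}

Dilate the encoder and decoder to isometries $B^n\to MF$ and $M\to A^nE$. The resulting pure state $\psi^{R^nA^nEF}$ satisfies
\begin{equation}\label{eq:dil}
S(R^n)=nS(\rho),\qquad S(R^nF)=S(A^nE)=S(M)\le\ln\Theta .
\end{equation}
Theorem~\ref{thm:ineq} with $\xi^{\otimes n}$ gives $nS(\rho)-\ln\Theta\le n\Tr[\bar\omega H_\xi]$. Optimizing over $\xi$ proves the first assertion.

On the compact set of states with marginal $\Psi_\rho^R$, the function $J$ is a supremum of continuous affine functions, and so is lower semicontinuous. Take codes whose rates tend to $\RD(D)$ and whose distortions have upper limit at most $D$. Passing to a convergent subsequence of their states $\bar\omega$ proves the second assertion. \qed

\section{Proof of Theorem \ref{thm:iso}}\label{sec:p3}

\subsection{Proof of Achievability}

\begin{prop}\label{prop:code}
For the isotropic source and every state $\omega^{RA}$, whatever its marginals,
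\[
\RD(1-\Tr\Phi\omega)\le\ln d-S(R)_\omega+S(A)_\omega .
\]
\end{prop}
\begin{proof}
Let $U_u$ range over the $d^2$ Weyl unitaries, and let $\omega_u=(\bar U_u\otimes U_u)\omega(\bar U_u\otimes U_u)^\dagger$. All these states have the same overlap with $\Phi$. The uniform ensemble of the marginals $\omega_u^R$ has average $\pi$ and Holevo information $\ln d-S(R)_\omega$.

The encoder measures the source with the POVM of Lemma~\ref{lem:qc} for this ensemble, using square roots as Kraus operators. Given the outcome $u^n$, it holds a purification of $\hat\varrho_{u^n}$. By Uhlmann's theorem, it can apply a channel $B^n\to A^n$ whose joint output with $R^n$ has fidelity with $\bigotimes_i\omega_{u_i}$ at least that of the respective marginals on $R^n$. By the Fuchs--van de Graaf inequalities and concavity, the average trace-norm error is at most $2\sqrt\epsilon$.

The encoder next undoes $\bigotimes_iU_{u_i}$ and applies Schumacher compression for $(\omega^A)^{\otimes n}$. It sends the result together with the outcome of the POVM. The decoder decompresses and reapplies the unitaries. For large $n$, this costs a further rate $S(A)_\omega+\epsilon$ and adds at most $\epsilon$ to the trace-norm error. The distortion is thus at most $1-\Tr\Phi\omega+2\sqrt\epsilon+\epsilon$.
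\end{proof}

Apply the proposition to
\[
\omega=\ket v\bra v+\frac{1-\alpha-\beta}{d-1}\sum_{k=1}^{d-1}\ket{k0}\bra{k0},\qquad
\ket v=\sqrt\alpha\,\ket{00}+\sqrt{\frac{\beta}{d-1}}\sum_{k=1}^{d-1}\ket{kk}.
\]
Its overlap with $\Phi$ is $\frac1d(\sqrt\alpha+\sqrt{(d-1)\beta})^2$. Its marginal entropies are
\[
S(R)=h_b(\alpha)+(1-\alpha)\ln(d-1),\qquad S(A)=h_b(\beta)+\beta\ln(d-1).
\]
This proves (a).

\subsection{Proof of Converse}

For $d^{-2}\le t\le d^{-1}$, the state
$\xi_t=t\Phi+\frac{1-t}{d^2-1}(I-\Phi)$
is full rank and PPT, with $\xi_t^A=\pi$. If $\omega$ has distortion $D'$, then
\[
\Tr[\omega H_{\xi_t}]=-\ln d-(1-D')\ln t-D'\ln\frac{1-t}{d^2-1}.
\]
This is nondecreasing in $D'$. By Theorem~\ref{thm:rd}, the choice $t=1/d$ gives $\RD(D)\ge\ln d-D\ln(d+1)$ for every $D$. When $D\ge1-1/d$, the best choice is $t=1-D$, which gives $\RD(D)\ge I_d(D)$. This proves (b).

\subsection{Bounding the Gap}

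Time sharing between lossless transmission and discarding the source gives
$\RD(D)\le(1-D/\Dmax)\ln d\le(1-D)\ln d$.
Since $\underline{\RD}(D)\ge\ln d-D\ln(d+1)$, the first claim in (c) follows.

Let $d=2$, and measure rates in qubits. Taking $\alpha=0.64$ and $\beta=0.01$ in \eqref{eq:hybrid} gives distortion $0.595$ and rate less than $0.13812$. By convexity,
\begin{equation}\label{eq:qubit}
\RD(D)\le
\begin{cases}
1-1.4485\,D,&0\le D\le0.595,\\
0.9\,(0.75-D),&0.595\le D\le0.75 .
\end{cases}
\end{equation}
For $D\le\frac12$, the gap to $\underline{\RD}$ is at most $\frac12(\log_23-1.4485)<0.069$. For $D\ge\frac12$, use
\[
\max_D\big[h_b(D)/\ln2+D(\log_23-s)\big]=\log_2(1+3\cdot2^{-s}).
\]
The gaps for the two lines in \eqref{eq:qubit} are then at most
\[
\log_2(1+3\cdot2^{-1.4485})-1<0.0699,\qquad
\log_2(1+3\cdot2^{-0.9})-1.325<0.058 .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:low}}\label{sec:p4}

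Put $c_d=d^4/(2(d-1))$. Throughout this section, implied constants depend only on $d$.

\subsection{Proof of Achievability}

For small $x$, let $\theta=d/\ell$ and choose
\[
\alpha=\frac1d+d(1-\theta)x,\qquad \beta=\frac{d^3\theta^2x^2}{4(d-1)}
\]
in \eqref{eq:hybrid}. The fidelity is at least $\alpha/d+2\sqrt{(d-1)\beta/d^3}=d^{-2}+x$. The two contributions to the rate are
\begin{align*}
\ln d-h_b(\alpha)-(1-\alpha)\ln(d-1)&=c_d(1-\theta)^2x^2+O(x^3),\\
h_b(\beta)+\beta\ln(d-1)&=\beta\big(2\ell+O(\ln\ell)\big)
=c_dx^2\,\frac{\theta^2}{d}\big(\ell+O(\ln\ell)\big).
\end{align*}
Their sum is $c_dx^2[1-d/\ell+O(\ln\ell/\ell^2)]$.

\subsection{Proof of Converse}

\begin{prop}\label{prop:conv}
There is $r_d>0$ such that the following holds for $0<r<r_d$, with $L=\ln(1/r)$. If a code of any length $n$ has $\ln\Theta\le nr$ and distortion $\Dmax-x$, where $x>0$, then
\begin{equation}\label{eq:conv}
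c_dx^2\le r\left[1+\frac{2d}{L}+O\!\left(\frac{\ln L}{L^2}\right)\right].
\end{equation}
\end{prop}

This implies the converse. Indeed, passing to the limit along a sequence of codes gives \eqref{eq:conv} with $r=\RD(\Dmax-x)$. By Theorem~\ref{thm:iso}(b) and the achievability part, this $r$ lies between two positive multiples of $x^2$. Hence $L=2\ell+O(1)$, and rearranging \eqref{eq:conv} gives the lower bound in Theorem~\ref{thm:low}.

We now prove the proposition. Let $X_1,\dots,X_{d^2-1}$ be traceless Hermitian matrices with $\Tr X_aX_b=d\,\delta_{ab}$. We use the identities
\begin{equation}\label{eq:basis}
G:=\sum_aX_a^{\mathsf T}\otimes X_a=d^2\Phi-I,\qquad
\sum_aX_a^2=(d^2-1)I,\qquad
\sum_a(\Tr\tau X_a)^2=d\Tr\tau^2-1,
\end{equation}
the last of which holds for every state $\tau$. Repeating a code changes neither its rate nor its distortion, so we may assume $n\ge L^2$. Let $\psi^{R^nA^nEF}$ be the dilation in \eqref{eq:dil}, and set
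\[
m=\lceil n/L^2\rceil,\qquad \varepsilon=rL^2 .
\]
Then $nr/m\le\varepsilon$ and $n-2m\ge n(1-4L^{-2})>0$.

\medskip\noindent\textbf{Step 1: Measuring a few output letters.}
Relabel the $n$ letters by a uniformly random permutation. Independently, choose $k$ uniformly from $\{0,\dots,m-1\}$ and $j$ uniformly from $\{m,\dots,2m-1\}$. Fix a rank-one POVM on $A$ whose elements span the Hermitian matrices, and let $Y_i$ denote its outcome on $A_i$.

Measure and discard $A_1,\dots,A_k$, obtaining $Y=(Y_1,\dots,Y_k)$. Given $Y=y$, the remaining state $\psi_y$ on $R^nQF$ is pure, where $Q=A_{k+1}\cdots A_nE$. Write $\sigma=\psi_y^Q$. From now on, $\av{\cdot}$ and entropies with subscript $y$ refer to $\psi_y$. The symbol $\EE$ averages over the permutation, $k$, $j$ and $y$.

Define
\[
\mathcal B=n\ln d-S(R^n)_y+S(Q)_y .
\]
For a fixed permutation and $k$, purity of $\psi_y$ shows that the average of $\mathcal B$ over $y$ is
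\[
I(Y;R^n)+S(R^nF|Y)\le I(Y;R^nF)+S(R^nF|Y)=S(R^nF).
\]
Consequently,
\begin{equation}\label{eq:budget}
\EE\,\mathcal B\le nr .
\end{equation}

We study the letter in position $n$, which is a uniformly random letter of the original code. Let $g=\av{G^{R_nA_n}}$. Averaging over measurement outcomes on other letters leaves its marginal unchanged, so
\begin{equation}\label{eq:g}
\EE\,g=d^2x .
\end{equation}
Put $\mu_a=\av{X_a^{A_n}}$, $C_a=X_a^{A_n}-\mu_aI$ and $\kappa=\sum_a\kappa_\sigma(C_a)$, regarding $C_a$ as an operator on $Q$.

For each permutation, the chain rule gives
\[
\sum_{k=0}^{m-1}I(Y_{k+1};R^nF|Y_1\cdots Y_k)=I(Y_1\cdots Y_m;R^nF)\le S(R^nF)\le nr .
\]
The positions after $k$ are exchangeable. Hence $\EE\,I(Y_n;R^nF)_y\le\varepsilon$.

Each $C_a$ is a linear combination of the POVM elements with coefficients $O(1)$, and $\av{C_a}=0$. Lemma~\ref{lem:kms}(b) therefore expresses $\kappa_\sigma(C_a)$ as the covariance of a bounded function of $Y_n$ and a bounded observable on $R^nF$. By Pinsker's inequality this covariance is $O\big(\sqrt{I(Y_n;R^nF)_y}\big)$. Thus
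\begin{equation}\label{eq:kappa}
\EE\,\kappa=O(\sqrt\varepsilon).
\end{equation}

\medskip\noindent\textbf{Step 2: Extracting a second reference.}
Let $P=R_{j+1}\cdots R_n$ and $F'=R_1\cdots R_jF$. Apply Lemma~\ref{lem:mirror} to the pure state $\psi_y^{PQF'}$, obtaining $T$ and $\mathcal W$. Define
\[
\tilde\psi^{\tilde PQ}=(\mathcal W\otimes\mathrm{id})(\psi_y^{F'Q}),\qquad
\tilde P=\tilde R_{j+1}\cdots\tilde R_n .
\]
By purity and data processing,
\[
2S(Q)_y=I(P;Q)_y+I(F';Q)_y\ge I(P;Q)_y+I(\tilde P;Q)_{\tilde\psi}.
\]
The marginals $\psi_y^P$ and $\tilde\psi^{\tilde P}$ are transposes of one another. They have the same relative entropy to $\pi^{\otimes(n-j)}$, and it is at most $n\ln d-S(R^n)_y$. Adding these relative entropies gives
\begin{align*}
2\mathcal B
&\ge S\big(\psi_y^{PQ}\,\|\,\pi^{\otimes(n-j)}\otimes\sigma\big)
+S\big(\tilde\psi^{\tilde PQ}\,\|\,\pi^{\otimes(n-j)}\otimes\sigma\big)\\
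&\ge\sum_{i=j+1}^n\Big[S(\psi_y^{R_iQ}\|\pi\otimes\sigma)+S(\tilde\psi^{\tilde R_iQ}\|\pi\otimes\sigma)\Big].
\end{align*}
The second inequality is subadditivity of conditional entropy. Divide by $n-j$ and take expectations. Exchangeability of the positions after $j$, together with \eqref{eq:budget}, yields
\begin{equation}\label{eq:two}
\EE\Big[S(\psi_y^{R_nQ}\|\pi\otimes\sigma)+S(\tilde\psi^{\tilde R_nQ}\|\pi\otimes\sigma)\Big]
\le\frac{2r}{1-4L^{-2}} .
\end{equation}

\medskip\noindent\textbf{Step 3: Comparing the two references.}
Let $\eta=\ln d-S(R_n|R_{j+1}\cdots R_{n-1}Q)_y$. The nonnegative quantities
\[
\ln d-S(R_{i+1}|R_{i+2}\cdots R_nQ)_y,\qquad 0\le i<n,
\]
sum to $n\ln d-S(R^n)_y+I(R^n;Q)_y\le2\mathcal B$. Average the term $i=j$ over $j$, and exchange positions $j+1$ and $n$. This gives
\begin{equation}\label{eq:eta}
\EE\,\eta\le2nr/m\le2\varepsilon .
\end{equation}

Define $\tilde G=\sum_aX_a^{\tilde R_n}\otimes X_a^{A_n}$ and $\tilde g=\Tr\tilde\psi\tilde G$. Let $Z_a=X_a^{\mathsf T}-T(X_a^{\mathsf T})$, where $X_a^{\mathsf T}$ acts on $R_n$. By Lemma~\ref{lem:mirror}, $\av{Z_a}=0$ and $\|Z_a\psi_y\|^2=O(\eta)$. Since $Z_a$ acts on the purifying system $PF'$ of $Q$, Lemma~\ref{lem:kms}(c) gives
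\[
|g-\tilde g|=\Big|\sum_a\av{Z_aX_a^{A_n}}\Big|=\Big|\sum_a\av{Z_aC_a}\Big|=O(\sqrt{\eta\kappa}).
\]
By Cauchy--Schwarz, \eqref{eq:kappa} and \eqref{eq:eta},
\begin{equation}\label{eq:close}
\EE\,|g-\tilde g|=O(\varepsilon^{3/4}).
\end{equation}

\medskip\noindent\textbf{Step 4: Bounding the correlation.}
Both $G$ and $\tilde G$ have mean zero in $\pi\otimes\sigma$. Orthogonality of the $X_a$ shows that
\[
b_{\pi\otimes\sigma}(G)=b_{\pi\otimes\sigma}(\tilde G)=\sum_a\big[\mu_a^2+b_\sigma(C_a)\big]=:V .
\]
Let $s=\sum_a\mu_a^2$. By \eqref{eq:basis}, $s\le d-1$ and $\sum_a\av{C_a^2}=d^2-1-s$. For $\Omega\ge2$, Lemma~\ref{lem:kms}(a) therefore gives
\[
V\le s+\frac2\Omega(d^2-1-s)+e^{\Omega/2}\kappa
\le(d-1)\Big(1+\frac{2d}\Omega\Big)+e^{\Omega/2}\kappa .
\]
Choose $\Omega=L-6\ln L$, so that $e^{\Omega/2}\sqrt\varepsilon=L^{-2}$. By \eqref{eq:kappa}, there is a constant $K_d>0$ such that
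\[
\EE V\le\bar V:=(d-1)\Big(1+\frac{2d}L+K_d\frac{\ln L}{L^2}\Big).
\]

Apply Lemma~\ref{lem:var} to $(\psi_y^{R_nQ},G)$ and to $(\tilde\psi^{\tilde R_nQ},\tilde G)$, with $\nu=\pi\otimes\sigma$ and $\lambda=\sqrt{2r/\bar V}$. Add the two inequalities, take expectations, and divide by $2\lambda$. Equations \eqref{eq:g}, \eqref{eq:two} and \eqref{eq:close} give
\[
d^2x\le\frac{r}{\lambda(1-4L^{-2})}+\frac{\lambda\bar V}2+O(\lambda^2+\varepsilon^{3/4})
=\sqrt{2r\bar V}\,\big(1+O(L^{-2})\big).
\]
Squaring proves \eqref{eq:conv}, and with it Theorem~\ref{thm:low}. \qed

\section{Conclusion}\label{sec:conc}

Posterior reference maps can serve as test channels in the standard quantum rate-distortion problem. A PPT test map gives a single-letter converse for arbitrary unassisted codes, and a lower bound on the regularized entanglement of purification. For the isotropic source, the posterior map of the discarded system leads to a converse that is sharp through two terms at low rate.

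We have not shown that the lower convex envelope of \eqref{eq:hybrid} is the rate-distortion function. It agrees with that function to the order given in Theorem~\ref{thm:low}, and for a qubit it is within $0.07$ qubit of it everywhere. Even the slope at $D=0$ is undetermined: for a qubit our bounds place its magnitude between $1.4485$ and $\log_23$ qubits per unit of distortion.

\appendix
\subsection{Proof of Lemma \ref{lem:var}}

We may assume that $S(\omega\|\nu)$ is finite. Compress $G$ to the support of $\nu$. This preserves $\Tr\omega G$, $\Tr\nu G$ and $b_\nu(G)$, and does not increase $\|G\|$. The Gibbs variational principle gives
\[
\lambda\Tr\omega G\le S(\omega\|\nu)+\ln\Tr e^{\ln\nu+\lambda G}.
\]
The terms of orders zero, one and two in the Dyson expansion of the trace are $1$, $0$ and $\frac12\lambda^2b_\nu(G)$. By H\"older's inequality, the term of order $q$ has modulus at most $(\lambda\|G\|)^q/q!$. The terms with $q\ge3$ thus sum to at most $\lambda^3\|G\|^3$. Now use $\ln(1+u)\le u$. \qed

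\subsection{Proof of Lemma \ref{lem:kms}}

Work in an eigenbasis of $\sigma$, with eigenvalues $p_k$. Then
\[
b_\sigma(C)=\sum_{k,l}\Lambda(p_k,p_l)|C_{kl}|^2,\qquad
\kappa_\sigma(C)=\sum_{k,l}\sqrt{p_kp_l}\,|C_{kl}|^2,
\]
where $\Lambda(p,q)=(p-q)/(\ln p-\ln q)$, extended by continuity. If $|\ln(p/q)|\ge\Omega$, then $\Lambda(p,q)\le(p+q)/\Omega$. Otherwise $\Lambda(p,q)\le\max(p,q)\le e^{\Omega/2}\sqrt{pq}$. Summing proves (a).

Write $\ket\psi=\sum_k\sqrt{p_k}\ket k\ket k$, summing over the support of $\sigma$. Then
\[
\av{C\otimes Z}=\sum_{k,l}\sqrt{p_kp_l}\,C_{kl}Z_{kl}.
\]
For (b), take $\tilde C_{kl}=\overline{C_{kl}}$ on this support and zero elsewhere. For (c), apply Cauchy--Schwarz and use
$\sum_{k,l}\sqrt{p_kp_l}|Z_{kl}|^2\le\sum_{k,l}\frac{p_k+p_l}2|Z_{kl}|^2\le\|Z\psi\|^2$. \qed

\subsection{Proof of Lemma \ref{lem:mirror}}

The Choi operator of $X\mapsto T(X^{\mathsf T})$ is $\varphi^{-1/2}\psi^{PF}\varphi^{-1/2}\ge0$. Also $T(I)=I$ and $\Tr\varphi T(X)=\av X$. This proves (a).

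For Hermitian operators on $F$, put $(Z,Z')=\Tr[\varphi^{1/2}Z\varphi^{1/2}Z']$. This is an inner product, and $(Z,Z)\le\av{Z^2}$. Write $T=T(X)$. By definition, $\av{XZ}=(Z,T)$ for every Hermitian $Z$ on $F$. The map $T(\cdot)$ is positive and unital, so Kadison's inequality gives $\av{T^2}\le\av{T(X^2)}=\av{X^2}$. Using $(T,T)\ge2(Z,T)-(Z,Z)$, we obtain
\begin{equation}\label{eq:bk}
\|(X-T)\psi\|^2\le2\av{X^2}-2(T,T)
\le2\av{X^2}-4\av{XZ}+2\av{Z^2}=2\|(X-Z)\psi\|^2 .
\end{equation}

It remains to find a good $Z$. We have $S(\psi^{PQ}\|\pi^{P_1}\otimes\psi^{P_2Q})=\eta$, so these two states have root fidelity at least $e^{-\eta/2}$. By Uhlmann's theorem, there are an isometry $U:F\to P_1'F''$, with $P_1'\cong P_1$, and a unit vector $\chi^{P_2QF''}$ such that
\[
\big\|U\ket\psi-\ket\Phi^{P_1P_1'}\ket\chi\big\|^2\le2-2e^{-\eta/2}\le\eta .
\]
The operator $N=X^{P_1}-(X^{\mathsf T})^{P_1'}$ annihilates $\ket\Phi$, and $\|N\|\le2\|X\|$. Take $Z=U^\dagger(X^{\mathsf T})^{P_1'}U$. Then
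\[
\|(X-Z)\psi\|=\|U^\dagger NU\psi\|\le2\|X\|\sqrt\eta .
\]
Substitution into \eqref{eq:bk} proves (b). \qed

\end{document}
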